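# A short proof of the practical existence theorem for function approximation with deep neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The practical existence theorem of Adcock and Dexter states that suitable deep neural networks (DNNs), trained on random samples, approximate holomorphic functions with the exponential rate and sample complexity of compressed sensing. Its proof rests on a difficult restricted isometry theorem, which is transferred to the network through a chain of null space, perturbation and recovery results. We give a short, self-contained proof that needs none of these. The key step is a one-sided sampling inequality, obtained by averaging a single union bound in the manner of the margin theory of boosting. Two chains of inequalities then bound the error of every trained network. The number of samples, the number of trainable parameters, and the size and depth bounds are those of the original theorem, and the admissible range of rates is larger.

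## 1. Introduction

The approximation theory of DNNs shows that ReLU networks of moderate size can approximate smooth functions to high accuracy [18, 23]. Whether such networks can be learned from few samples is a separate question. Adcock and Dexter answered it for holomorphic functions of $d$ variables with their *practical existence theorem* [1, Thm. 5.5]. They exhibited an architecture and a loss function whose minimizers have error $O(\exp(-\gamma s^{1/d}))$, given $s^2$ random samples up to logarithmic factors. The result has since been extended to Hilbert-valued functions [2] and to infinitely many variables. The common mechanism of these proofs is described in [3, §8.3].

### 1.1. Challenges

The proof in [1] has four ingredients.

**(i) Restricted isometry.** The sampled Legendre matrix is shown to have the lower restricted isometry property (RIP). This is the deepest step. It is quoted from [12], which extends an argument of Bourgain [8].

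**(ii) Recovery.** The lower RIP yields a robust null space property. This property is shown to survive when polynomials are replaced by networks, and it is then converted into an error bound using [5].

**(iii) Polynomial approximation.** Legendre coefficients are estimated, and their weighted tail is summed outside an anisotropic simplex, using [18].

**(iv) Emulation.** Networks that approximate Legendre polynomials are also taken from [18].

The RIP can be bypassed, since a deviation bound over the $\ell^1$-ball gives the null space property directly [10], [4, §2.3]. However, that bound is proved by generic chaining, so the difficulty of (i) remains.

### 1.2. Contributions

We prove the theorem without quoting any of (i)–(iv). We use only textbook facts: Hoeffding's inequality, Cauchy's estimates and the elementary properties of Legendre polynomials.

**1.** We replace (i) by a one-sided inequality (Theorem 3.3). Its proof consists of a union bound, an average and a geometric series. It involves no chaining, covering construction, symmetrization or matrix concentration. This is the main simplification.

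**2.** We remove (ii). The one-sided inequality holds for all coefficient vectors, sparse or not, and has an $\ell^1$ remainder. The emulation error is another $\ell^1$ remainder. The penalty in the loss absorbs both in the usual basic inequality for the LASSO and its square-root variant [6, 7].

**3.** We reduce (iii) to truncating a Chebyshev series on a box, so that no decay estimate for Legendre coefficients is needed. This also enlarges the range of $\gamma$ by the factor $(d+1)/(d!)^{1/d}\ge 2$.

For (iv) we claim no new idea. We include a short version of the construction in [18, 23] to make the proof complete.

### 1.3. Outline

Section 2 fixes notation. Section 3 states the results and relates them to earlier work, and §4 concludes. All proofs are in Appendix A.

## 2. Framework

### 2.1. Problem formulation

Let $\varrho$ be the uniform probability measure on $\mathcal U=(-1,1)^d$. We observe $f:\mathcal U\to\mathbb R$ at points $x_1,\dots,x_m$ drawn independently from $\varrho$. Let $\varrho_m=\frac1m\sum_i\delta_{x_i}$ be their empirical measure, and write
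$$
\|g\|_{L^2}^2=\int g^2\,\mathrm d\varrho,\qquad \|g\|_m^2=\int g^2\,\mathrm d\varrho_m,\qquad \|g\|_{L^\infty}=\sup_{\mathcal U}|g| .
$$
Constants implied by $\lesssim$ and $O(\cdot)$ are universal from now on.

### 2.2. Deep neural networks

A network is an alternating composition of affine maps and the ReLU $\sigma(t)=\max\{t,0\}$, applied componentwise. Its *depth* is the number of hidden layers, and its *size* is the number of nonzero weights and biases.

We store each intermediate value $t$ as the pair $\sigma(t),\sigma(-t)$ and read it as their difference. Carrying a value through a layer then costs $O(1)$ weights. Up to a universal factor, sizes add when networks are composed or when networks of equal depth run in parallel.

As in [1], we fix a network with outputs $(\varphi_\nu)_{\nu\in\Lambda}$ and train only a final linear layer:
$$
\mathcal N=\Big\{\Phi_z=\sum_{\nu\in\Lambda}z_\nu\varphi_\nu\ :\ z\in\mathbb R^\Lambda\Big\}. \tag{2.1}
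$$

### 2.3. Legendre polynomials

Let $P_k$ be the Legendre polynomial of degree $k$ with $P_k(1)=1$. For $\nu\in\mathbb N_0^d$ let $P_\nu=P_{\nu_1}\otimes\dots\otimes P_{\nu_d}$. These functions are orthogonal in $L^2$, and
$$
\|P_\nu\|_{L^\infty}=1,\qquad \|P_\nu\|_{L^2}=u_\nu^{-1},\qquad u_\nu=\prod_{j=1}^d\sqrt{2\nu_j+1}.
$$
For $s\ge1$ we use the hyperbolic cross
$$
\Lambda=\Lambda_s^{\mathrm{HC}}=\Big\{\nu\in\mathbb N_0^d:\ \prod_{j=1}^d(\nu_j+1)\le s+1\Big\},\qquad n=|\Lambda|,
$$
and write $p_z=\sum_{\nu\in\Lambda}z_\nu P_\nu$. Note that $n\ge d+1$.

A *box* is a set $S=\{\nu\in\mathbb N_0^d:\nu_j<k_j\text{ for all }j\}$ with $k_j\in\mathbb N_0$. It may be empty. A box with $|S|\le s$ lies in $\Lambda$. Since $\sum_{i<k}(2i+1)=k^2$, it satisfies $\sum_{\nu\in S}u_\nu^2=|S|^2$, as noted in [12]. By Cauchy–Schwarz and orthogonality, the restriction $z_S$ of any $z\in\mathbb R^\Lambda$ to such a box obeys
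$$
\|z_S\|_1\le|S|\Big(\sum_{\nu\in\Lambda}z_\nu^2u_\nu^{-2}\Big)^{1/2}\le s\,\|p_z\|_{L^2}. \tag{2.2}
$$

## 3. Theoretical results

We first state an approximation result and a sampling inequality, and then the practical existence theorem.

### 3.1. Exponential convergence on boxes

For $\rho\in(1,\infty)^d$ define the Bernstein polyellipse and an associated rate by
$$
\mathcal E_\rho=\prod_{j=1}^d\Big\{\frac{w+w^{-1}}2:\ w\in\mathbb C,\ 1\le|w|\le\rho_j\Big\},\qquad \beta(\rho)=\Big(\prod_{j=1}^d\log\rho_j\Big)^{1/d}.
$$

**Assumption 3.1.** The function $f:\mathcal U\to\mathbb R$ extends holomorphically to a neighbourhood of $\mathcal E_\rho$.

**Theorem 3.2.** *Let $f$ satisfy Assumption 3.1. For every $s\ge1$ there are a box $S$ with $|S|\le s$ and a vector $a\in\mathbb R^\Lambda$ supported in $S$ such that*
$$
\|f-p_a\|_{L^\infty}\le C_0\exp\big(-\beta(\rho)s^{1/d}\big),
$$
*where $C_0$ depends only on $d$, $\rho$ and $f$.*

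This is the tensor product form of Bernstein's classical theorem [22, Ch. 8]. The box depends on $\rho$, but it appears only in the analysis. The training procedure does not know it.

### 3.2. A one-sided sampling inequality

**Theorem 3.3.** *There is a universal constant $c_0$ such that, for $0<\varepsilon<1$, with probability at least $1-\varepsilon$,*
$$
\|p_z\|_{L^2}\le10\,\|p_z\|_m+c_0\sqrt{\frac{\log^2(2m)\log(2n)+\log(1/\varepsilon)}{m}}\ \|z\|_1\qquad\text{for all }z\in\mathbb R^\Lambda .
$$

Thus a polynomial that is small at the sample points, and whose coefficients are not too large, is small in $L^2$. The proof uses nothing about the $P_\nu$ except $|P_\nu|\le1$.

**Remark 3.4.** Inequalities of this type are known: see [10, Thm. 1.1], its corrected form in [4, Thm. 2.6], and the optimistic rates of [21]. It is also known that lower bounds suffice for sparse recovery [7, 17]. Our contribution is the short derivation.

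The derivation replaces $p_z$ by a random average of basis functions, which is Maurey's method [19], and then takes the expectation of an inequality that holds for all such averages. This device is due to Schapire, Freund, Bartlett and Lee [20]. Inequality (A.2) below is a variant of their margin bound with the $1/m$ rate of [9, 13]. We sum it over dyadic margins.

The closest arguments in compressed sensing are those of [8, 12, 14], which also combine Maurey's method with level sets. They need a two-sided estimate with small distortion, so they assemble approximations from many scales into one accurate approximation of $|p_z|^2$. Here a factor of $10$ is harmless. The level sets may therefore overlap, each scale is treated on its own, and no approximation is ever selected. We do not try to minimize the logarithmic factors; see [11] for recent progress on these for the RIP.

### 3.3. Existence of a good training procedure

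We can now state the theorem of Adcock and Dexter, in a slightly stronger form.

**Theorem 3.5.** *There are universal constants $c,c'>0$ with the following property. Let $m,d\in\mathbb N$, $0<\varepsilon<1$, $\gamma>0$ and*
$$
1\le s\le\sqrt{\frac{m}{cL}},\qquad L=\log(2m)\Big(\log^2(2m)\log(2d)+\log\big(2\varepsilon^{-1}\log(2m)\big)\Big). \tag{3.1}
$$
*There is a family $\mathcal N$ of the form (2.1), depending only on $d$, $s$ and $\gamma$, with $n=|\Lambda_s^{\mathrm{HC}}|$ trainable parameters, whose members satisfy*
$$
\begin{aligned}
\operatorname{depth}(\Phi)&\le c'(1+d\log d)(1+\log s)\big(s+\log n+\gamma s^{1/d}\big),\\
\operatorname{size}(\Phi)&\le c'\Big(d^2s^2+(ds+d^2n)\big(1+\log s+\log n+\gamma s^{1/d}\big)\Big),
\end{aligned} \tag{3.2}
$$
*and for which the following event has probability at least $1-\varepsilon$. For every $\rho$ with $\gamma<\beta(\rho)$ and every $f$ satisfying Assumption 3.1 for this $\rho$, every minimizer $\hat\Phi$ over $\mathcal N$ of*
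$$
\mathcal L(\Phi_z)=\|\Phi_z-f\|_m+\frac{\|z\|_1}{20s} \tag{3.3}
$$
*satisfies*
$$
\|f-\hat\Phi\|_{L^\infty}\le C\exp(-\gamma s^{1/d}),
$$
*where $C$ depends only on $d$, $\rho$, $\gamma$ and $f$.*

This contains [1, Thm. 5.5], which assumes in addition that $\|f\|_{L^\infty}\le1$ and that
$$
\gamma<\gamma_0:=\frac{(d!)^{1/d}}{d+1}\,\beta(\rho).
$$
As in [1], the accuracy of the fixed layers depends on $\gamma$. Since $\gamma_0<\beta(\rho)$, the single family built for $\gamma_0$ gives the error bound for all $\gamma<\gamma_0$ at once.

Up to a numerical factor, the penalty in (3.3) is the weighted $\ell^1$ penalty of [1]. Indeed, $\varphi_\nu$ will approximate $P_\nu$, so $u_\nu\varphi_\nu$ approximates the orthonormal Legendre polynomial. In that normalization the output weights are $w_\nu=z_\nu/u_\nu$, and $\|z\|_1=\sum_\nu u_\nu|w_\nu|$. Minimizers exist because (3.3) is continuous and coercive in $z$.

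## 4. Conclusions

The practical existence theorem does not require the samples to preserve norms almost isometrically. It is enough that they control the $L^2$-norm up to a constant factor and a small multiple of the penalty. This weaker property has an elementary proof, and it passes from polynomials to networks by the triangle inequality. The resulting argument keeps the logarithmic dependence of the sample size on $d$ and the adaptation to unknown anisotropy. Like the original theorem, it concerns training of the last layer only.

## Appendix A. Proofs

### A.1. Proof of Theorem 3.2

Let $M=\max_{\mathcal E_\rho}|f|$. The function
$$
F(w)=f\Big(\frac{w_1+w_1^{-1}}2,\dots,\frac{w_d+w_d^{-1}}2\Big)
$$
is holomorphic near the polyannulus $\{\rho_j^{-1}\le|w_j|\le\rho_j\text{ for all }j\}$ and is invariant under each substitution $w_j\mapsto w_j^{-1}$. By Cauchy's estimate, its Laurent coefficient of index $\nu\in\mathbb N_0^d$ has modulus at most $M\rho^{-\nu}$, where $\rho^{-\nu}=\prod_j\rho_j^{-\nu_j}$. Take $|w_j|=1$ and group the terms whose indices differ only in sign. This gives the tensor Chebyshev expansion
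$$
f=\sum_{\nu\in\mathbb N_0^d}b_\nu T_\nu,\qquad |b_\nu|\le2^dM\rho^{-\nu},\qquad \|T_\nu\|_{L^\infty}=1,
$$
whose coefficients are real because $f$ is.

Put $R=\beta(\rho)s^{1/d}$, and let $S$ be the box with $k_j=\lfloor R/\log\rho_j\rfloor$. Then $|S|=\prod_jk_j\le s$ and $\rho_j^{-k_j}\le\rho_je^{-R}$. The sum $\sum_{\nu\in S}b_\nu T_\nu$ has degree less than $k_j$ in the $j$th variable, so it equals $p_a$ for some $a$ supported in $S$. Every $\nu\notin S$ has $\nu_j\ge k_j$ for some $j$. Hence
$$
\|f-p_a\|_{L^\infty}\le2^dM\Big(\sum_{j=1}^d\rho_j^{-k_j}\Big)\prod_{i=1}^d\frac1{1-\rho_i^{-1}}\le C_0e^{-R}.\qquad\square
$$

### A.2. Proof of Theorem 3.3

We use Hoeffding's inequality [15]: an average of $N$ independent random variables in $[-1,1]$ differs from its mean by more than $t$ with probability at most $2e^{-Nt^2/2}$.

Let $J=\lceil\log_2(2m)\rceil$ and $\mathcal T=\{2^{-1},\dots,2^{-J}\}$. For $t\in\mathcal T$ put
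$$
N_t=\lceil2t^{-2}\log(2m)\rceil,\qquad r_t=N_t\log(4n)+\log(1/\varepsilon).
$$
Let $\mathcal Q_t$ be the set of averages of $N_t$ functions from $\{\pm P_\nu:\nu\in\Lambda\}$, with repetitions allowed. Then $|\mathcal Q_t|\le(2n)^{N_t}$.

*Step 1: a union bound.* For a fixed measurable set $A$,
$$
\mathbb E\,e^{-m\varrho_m(A)}=\big(1-(1-e^{-1})\varrho(A)\big)^m\le e^{-m\varrho(A)/2}.
$$
By Markov's inequality, $\varrho(A)>2\varrho_m(A)+2r/m$ has probability at most $e^{-r}$. Moreover, $\sum_t|\mathcal Q_t|e^{-r_t}\le\varepsilon\sum_t2^{-N_t}\le\varepsilon$, since $N_t\ge t^{-2}$. So with probability at least $1-\varepsilon$,
$$
\varrho(|q|>2t)\le2\varrho_m(|q|>2t)+\frac{2r_t}m\qquad\text{for all }t\in\mathcal T,\ q\in\mathcal Q_t. \tag{A.1}
$$
Fix sample points for which (A.1) holds.

*Step 2: averaging.* By homogeneity it suffices to treat $p=p_z$ with $\|z\|_1=1$. Then $|p|\le1$. Given $t\in\mathcal T$, draw $N_t$ functions independently, each equal to $\operatorname{sign}(z_\nu)P_\nu$ with probability $|z_\nu|$. Their average $q$ lies in $\mathcal Q_t$ and has mean $p$. For each $x\in\mathcal U$, Hoeffding's inequality gives $\mathbb P_q(|q(x)-p(x)|>t)\le1/m$, and therefore
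$$
\mathbf 1_{\{|p(x)|>3t\}}-\frac1m\ \le\ \mathbb P_q\big(|q(x)|>2t\big)\ \le\ \mathbf 1_{\{|p(x)|>t\}}+\frac1m .
$$
Take the expectation of (A.1) over $q$. Using the left inequality under $\varrho$ and the right one under $\varrho_m$, we obtain
$$
\varrho(|p|>3t)\le2\varrho_m(|p|>t)+\frac{2r_t+3}m. \tag{A.2}
$$

*Step 3: summation.* Every $y\in[0,1]$ satisfies
$$
y^2\le\frac3m+36\sum_{t\in\mathcal T}t^2\,\mathbf 1_{\{y>3t\}},\qquad\sum_{t\in\mathcal T}t^2\,\mathbf 1_{\{y>t\}}\le\frac43y^2 .
$$
The second bound is a geometric series. The first is clear if $y\le3\cdot2^{-J}$. Otherwise, the largest $t\in\mathcal T$ with $3t<y$ is not $1/2$, so $2t\in\mathcal T$ and $y\le6t$.

Apply both bounds with $y=|p(x)|$, integrating the first against $\varrho$ and the second against $\varrho_m$. Together with (A.2), they give
$$
\|p\|_{L^2}^2\le96\,\|p\|_m^2+\frac1m\Big(3+36\sum_{t\in\mathcal T}t^2(2r_t+3)\Big).
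$$
We have $t^2N_t\lesssim\log(2m)$, $J\lesssim\log(2m)$ and $\sum_tt^2\le1$. Hence the bracket is $\lesssim\log^2(2m)\log(2n)+\log(1/\varepsilon)$. Taking square roots finishes the proof. $\square$

### A.3. Proof of Theorem 3.5

We first construct the fixed layers, following [18, 23].

**Proposition A.1.** *Let $0<\delta<1$ and $B=\log(2d/\delta)$. There is a network with outputs $\varphi_\nu:\mathcal U\to[-1,1]$, $\nu\in\Lambda$, such that $\|\varphi_\nu-P_\nu\|_{L^\infty}\le\delta$ and*
$$
\operatorname{depth}\lesssim(1+\log s)(s+B)+dB,\qquad\operatorname{size}\lesssim ds(s+B)+d^2nB .
$$

*Proof. Multiplication.* The hat function $g(t)=2t-4\sigma(t-\frac12)$ maps $[0,1]$ to itself. On this interval $v(t)=t-t^2$ satisfies $4v=g+v\circ g$. Iterating this identity gives
$$
G_r(t):=t-\sum_{i=1}^r4^{-i}g^{\circ i}(t)=t^2+4^{-r}v\big(g^{\circ r}(t)\big).
$$
Thus $G_r(t)\in[0,1]$ and $0\le G_r(t)-t^2\le4^{-r}$. It follows that
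$$
a\odot b:=G_r\big(|a+b|/2\big)-G_r\big(|a-b|/2\big)
$$
maps $[-1,1]^2$ to $[-1,1]$ and differs from $ab$ by at most $4^{-r}$. Computing $G_r$ requires storing only the current iterate and the partial sum. So a gate $\odot$ of accuracy $\theta\le1/2$ has size and depth $O(\log(1/\theta))$. Since all values lie in $[-1,1]$, the error at the output of a gate is at most $\theta$ plus the errors at its two inputs.

*One variable.* Use gates of accuracy $\theta=\delta/(2ds3^s)$, so that $\log(1/\theta)\lesssim s+B$. Start with $y_0=1$ and $y_1=x\in[-1,1]$. In round $l=0,\dots,\lceil\log_2s\rceil-1$, carry the existing values forward and compute in parallel
$$
y_{2^l+i}=y_{2^l}\odot y_i,\qquad 1\le i\le2^l .
$$
By induction, $|y_i-x^i|\le(i-1)\theta$ for $i\ge1$. Round $l$ has depth $O(s+B)$ and size $O(2^l(s+B))$.

By the recurrence $(k+1)P_{k+1}=(2k+1)xP_k-kP_{k-1}$, the absolute values of the monomial coefficients of $P_k$ sum to at most $3^k$. For each $k\le s$, substitute $y_i$ for $x^i$ in $P_k$, and clip the result to $[-1,1]$ by $t\mapsto\sigma(t+1)-\sigma(t-1)-1$. Clipping cannot increase the error, which is therefore at most $3^ss\theta=\delta/(2d)$. This step takes $O(1)$ layers and $O(s^2)$ weights. Running the construction for all $d$ coordinates gives depth $O((1+\log s)(s+B))$ and size $O(ds(s+B))$.

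*Tensor products.* For each $\nu\in\Lambda$ in parallel, multiply the approximations of $P_{\nu_1},\dots,P_{\nu_d}$ one after another with gates of accuracy $\delta/(2d)$, carrying the unused factors along. This takes depth $O(dB)$ and $O(d^2B)$ weights per index. The result $\varphi_\nu$ lies in $[-1,1]$ and has error at most $(2d-1)\delta/(2d)\le\delta$. $\square$

*Proof of Theorem 3.5.* Put
$$
\lambda=\frac1{20s},\qquad\delta=\frac{\exp(-\gamma s^{1/d})}{80s^2}\le\frac\lambda4,
$$
and define $\mathcal N$ by (2.1) and Proposition A.1. The last layer adds $O(n)$ weights. Since $n>d$, we have $B\lesssim1+\log s+\log n+\gamma s^{1/d}$. Together with $d\le1+d\log d$, this gives (3.2). Moreover, for all $z$,
$$
\|\Phi_z-p_z\|_{L^\infty}\le\delta\|z\|_1,\qquad\|\Phi_z\|_{L^\infty}\le\|z\|_1. \tag{A.3}
$$

*Step 1: the event.* We use a standard count of the hyperbolic cross (cf. [16]). With $\alpha=2+\log_2d$ we have $k^{-\alpha}\le k^{-2}/d$ for $k\ge2$, so
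$$
n\le\sum_{\nu\in\mathbb N_0^d}\Big(\frac{s+1}{\prod_j(\nu_j+1)}\Big)^\alpha\le(s+1)^\alpha\Big(1+\frac1d\Big)^d\le e\,(s+1)^\alpha .
$$
Next, $L\ge\log^3(2m)\log(2d)+\log(2)\log(1/\varepsilon)>1/5$. If $c\ge5$, then (3.1) gives $s\le m$, and so $\log(2n)\lesssim\log(2m)\log(2d)$. The quantity under the square root in Theorem 3.3 is therefore $\lesssim L/m\le1/(cs^2)$. For a large enough universal $c$ we conclude that, with probability at least $1-\varepsilon$,
$$
\|p_z\|_{L^2}\le10\,\|p_z\|_m+\frac{\|z\|_1}{8s}\qquad\text{for all }z\in\mathbb R^\Lambda. \tag{A.4}
$$
This event involves neither $f$ nor $\rho$. Suppose that it occurs.

*Step 2: the minimizer.* Given $f$, take $S$ and $a$ from Theorem 3.2, and put $\eta=\|f-\Phi_a\|_{L^\infty}$. Write the minimizer as $\hat\Phi=\Phi_{a+h}$. Since $\mathcal L(\hat\Phi)\le\mathcal L(\Phi_a)$ and $a$ is supported in $S$,
$$
\|\Phi_h\|_m\le\eta+\|\hat\Phi-f\|_m\le2\eta+\lambda\big(\|a\|_1-\|a+h\|_1\big)\le2\eta+2\lambda\|h_S\|_1-\lambda\|h\|_1 .
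$$
On the other hand, (2.2), (A.4) and (A.3) give in turn
$$
2\lambda\|h_S\|_1\le\frac1{10}\|p_h\|_{L^2}\le\|p_h\|_m+\frac\lambda4\|h\|_1\le\|\Phi_h\|_m+\frac\lambda2\|h\|_1 .
$$
Adding these two inequalities leaves $\frac\lambda2\|h\|_1\le2\eta$. Hence, by (A.3),
$$
\|f-\hat\Phi\|_{L^\infty}\le\eta+\|h\|_1\le81s\,\eta .
$$

*Step 3: the rate.* Let $E=\|f-p_a\|_{L^\infty}$. By (2.2), $\|a\|_1\le s(\|f\|_{L^\infty}+E)$. Thus $\eta\le E+\delta\|a\|_1\le2E+\delta s\|f\|_{L^\infty}$, and Theorem 3.2 yields
$$
\|f-\hat\Phi\|_{L^\infty}\le162\,C_0\,s\exp\big(-\beta(\rho)s^{1/d}\big)+2\|f\|_{L^\infty}\exp\big(-\gamma s^{1/d}\big).
$$
Since $\gamma<\beta(\rho)$, the function $s\exp(-(\beta(\rho)-\gamma)s^{1/d})$ is bounded on $[1,\infty)$ by a constant depending only on $d$, $\rho$ and $\gamma$. The theorem follows. $\square$
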